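\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\BT}{\textsc{BridgeTwist}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Normalize Once: A Short Proof of the\\ Finite-Particle Bound for \BT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle samplers let a pretrained generative model be conditioned on new information.
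For their sampler \BT{}, Li, Qu, and Liu bound the $L_2$ error with $K$ particles by $K^{-1/2}$ times a sum over the time steps.
Each term multiplies a local sampling constant, a squared twist mismatch, and a contraction coefficient.
Their proof estimates two random ratios per step, one for the local error and one to carry it to the endpoint.
We give a proof with a single ratio, controlled by one variance bound and one algebraic identity.
It covers the same algorithm, including adaptive stratified resampling, for every $K\ge1$.
The resulting bound is term by term no larger, is linear in the twist mismatch, and holds without inflating the proposal variance.
\end{abstract}

\section{Introduction}

Twisted sequential Monte Carlo (SMC) approximates a posterior by steering weighted particles with an estimate of their future likelihood, called the twist.
\citet{li2026} build such a sampler, \BT{}, for Schr\"odinger bridge priors.
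Their Theorem~1 states that its output $\eta_N$ after $N$ steps with $K$ particles approximates the posterior $\pi$ of the discretized model:
\begin{equation}\label{eq:source}
\|\eta_N(\varphi)-\pi(\varphi)\|_{L_2}
\le\frac{2\osc(\varphi)}{\sqrt K}\sum_{n=0}^N\alpha_n\,R_{n,N}^2\,\varrho(P^y_{n,N}).
\end{equation}
Here $\alpha_n$ bounds the sampling error of step $n$, $R_{n,N}$ compares the twist with the exact future likelihood, and $\varrho(P^y_{n,N})$ measures how much the posterior endpoint remembers of step $n$.

Two classical methods give $K^{-1/2}$ bounds for SMC.
Forward induction~\citep{crisan2002} is elementary, but its constants multiply across steps and do not show the forgetting in Eq.~\eqref{eq:source}.
Telescoping over time does show it.
For equally weighted particles with selection at every step, telescoping gives a bound that is linear in the analogue of $R_{n,N}$; see \citep[Theorem~7.4.4]{delmoral2004} and \citep[Eq.~(1.10)]{giraud2017}.
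\citet{whiteley2016} obtain time-uniform bounds for adaptive multinomial resampling under a mixing condition.

\BT{} combines weights that depend on the newly drawn state with resampling that is both adaptive and stratified, so these results do not apply to it as stated.
The only proof of Eq.~\eqref{eq:source} that we know is the five-step argument in \citep[Appendix~A.3]{li2026}.
It first bounds the local error of the normalized particle measure.
It then reweights that measure by the future likelihood and normalizes again, which requires a separate stability estimate.
But the first normalizing constant cancels in the second ratio, so it never has to be estimated.
Working with the unnormalized sum removes the stability estimate and most of the objects that support it (Table~\ref{tab:proofs}).

\begin{table}[ht]
\caption{What the two proofs require. Step and lemma numbers refer to \citep[Appendix~A.3]{li2026}.}
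\label{tab:proofs}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & Li, Qu, and Liu & This paper\\
\midrule
Target & path-space change of measure (Step 1) & first term of a scalar sequence\\
Weights & uniform bound via variance inflation (Step 2) & one Gaussian integral\\
Exact dynamics & nonlinear semigroup, factorized (Step 3) & $h_{n-1}=M_nh_n$\\
Local error & Chebyshev splitting, two cases (Lemma 1, Step 4) & one variance bound, one identity\\
Propagation & second ratio estimate (Step 5) & triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

The devices we use are known, and our contribution is to show that they suffice for Eq.~\eqref{eq:source}.
The closest argument is that of \citet[Eq.~(22) and Lemma~4]{douc2011}.
They telescope a smoothing error into ratios of unnormalized sums and apply a Hoeffding inequality for ratios, with bounded weights and multinomial resampling at every step.
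Our algebraic identity is the usual one for self-normalized importance sampling~\citep{crisan2002,agapiou2017}.
The view of adaptive resampling as enforcing a floor on the effective sample size comes from \citep[Section~2.2]{whiteley2016}.
Stratified resampling is handled through conditional independence, as in \citep{li2026} and \citep[Section~7.4]{delmoral2026}.
Moment conditions replace bounded weights in \citep{mbalawata2016}.
None of these works is used as a black box.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A short proof.} One inequality, Proposition~\ref{prop:step}, controls both the sampling error of a step and its effect at the endpoint. Summing it proves Eq.~\eqref{eq:source} with the original constants $\alpha_n$.
\item \textbf{A stronger bound.} Theorem~\ref{thm:main} replaces $R_{n,N}^2$ by $R_{n,N}$ and allows the proposal to have the same variance as the prior.
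\end{itemize}

\section{Background}

\paragraph{Notation.}
All functions are measurable.
We write $\mu(f)=\int f\,\dd\mu$ for a measure $\mu$ and $Pf(x)=\int P(x,\dd z)f(z)$ for a kernel $P$.
Let $\osc(f)=\sup f-\inf f$.
For a Markov kernel $P$, let $\varrho(P)$ be the least constant such that $\osc(Pf)\le\varrho(P)\osc(f)$ for all bounded $f$.

\subsection{Prior, posterior, and twists}

The discretized prior is a Markov chain on $\RR^d$ with initial law $q_0$ and transitions
\[
M_n(x,\cdot)=\cN(\mu_n(x),s_nI),\qquad 1\le n\le N.
\]
In \citep{li2026} these are Euler steps of a learned bridge, with $s_n=g(t_{n-1})^2\Delta_n$.
The posterior $\pi$ is the law of the last state, reweighted by a likelihood $L_y$ and normalized.
The exact twist and the posterior transition kernel are
\begin{equation}\label{eq:backward}
h_n=M_{n+1}\cdots M_NL_y,\qquad
P^y_{n,N}\varphi=\frac{M_{n+1}\cdots M_N(L_y\varphi)}{h_n},
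\end{equation}
where an empty product is the identity.
The sampler replaces $h_n$ by a positive function $H_n$, with $H_0\equiv1$.
In \citep{li2026}, $H_n$ is the tempered plug-in twist $\hat h_n^{\beta_n}$; the particular forms of $\mu_n$ and $H_n$ play no role here.
The twist mismatch is
\[
R_{n,N}=\frac{\sup r_n}{\inf r_n},\qquad\text{where }r_n=\frac{h_n}{H_n}.
\]

\subsection{The \BT{} sampler}

Fix a guidance strength $w_g\ge0$, a threshold $\rho\in(0,1]$, and a variance inflation $\varepsilon\ge0$.
(The theorem in \citep{li2026} requires $\varepsilon>0$.)
With $\delta_n=w_gs_n\nabla\log H_{n-1}$, the proposals and incremental weights are
\[
q_n(x,\cdot)=\cN\big(\mu_n(x)+\delta_n(x),(s_n+\varepsilon)I\big),\qquad
\omega_n(x,z)=\frac{M_n(x,z)H_n(z)}{q_n(x,z)H_{n-1}(x)},
\]
where we identify Gaussian kernels with their densities.
The sampler starts from $K$ independent draws $X_0^k\sim q_0$ with weights $W_0^k=1/K$.
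Step $n\ge1$ has two parts.
\begin{itemize}
\item \emph{Selection.}
If $\sum_k(W_{n-1}^k)^2\le1/(\rho K)$, set $(\bar X^k,\bar W^k)=(X_{n-1}^k,W_{n-1}^k)$.
Otherwise, cut $(0,1]$ into intervals $J_j$ of lengths $W_{n-1}^j$ and draw independent uniform variables $U_k$ on $((k-1)/K,k/K]$.
Set $(\bar X^k,\bar W^k)=(X_{n-1}^j,1/K)$ when $U_k\in J_j$.
\item \emph{Move.}
Draw $X_n^k\sim q_n(\bar X^k,\cdot)$ independently, and set $W_n^k\propto\bar W^k\omega_n(\bar X^k,X_n^k)$ with $\sum_kW_n^k=1$.
\end{itemize}
Let $\eta_n(f)=\sum_kW_n^kf(X_n^k)$, and let $\cF_n$ be the history through step $n$.

Initialization is a step of the same kind.
Put $X_{-1}^k=0$, $W_{-1}^k=1/K$, $H_{-1}\equiv1$, and $\omega_0\equiv1$, and let both $M_0(x,\cdot)$ and $q_0(x,\cdot)$ be the initial law.
This extends $\eta_n$, $\cF_n$, $r_n$, and Eq.~\eqref{eq:backward} to $n=-1$.
For every $0\le n\le N$, the proposal cancels against the weight:
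\begin{equation}\label{eq:Q}
Q_nf(x):=\int q_n(x,\dd z)\,\omega_n(x,z)f(z)=\frac{M_n(H_nf)(x)}{H_{n-1}(x)}.
\end{equation}

\section{Method}

Section~\ref{sec:step} states the one-step inequality, and Section~\ref{sec:main} sums it over time.
The proofs are in Appendix~\ref{app:proofs}.

\subsection{One step with a lookahead weight}\label{sec:step}

Set $\rho_0=1$ and $\rho_n=\rho$ for $n\ge1$.
Our local constant depends on the first two moments of the incremental weight, and not on $K$:
\[
m_n=Q_n1,\qquad
v_n(x)=\int q_n(x,\dd z)\,\omega_n(x,z)^2,\qquad
c_n=\frac{\sqrt{\sup v_n/\rho_n}}{\inf m_n}.
\]
In particular, $c_0=1$.

\begin{proposition}\label{prop:step}
Let $0\le n\le N$ and suppose $c_n<\infty$.
For bounded functions $f$ and $r$ with $\inf r>0$,
\begin{equation}\label{eq:step}
\EE\bigg[\bigg(\frac{\eta_n(rf)}{\eta_n(r)}-\frac{\eta_{n-1}(Q_n(rf))}{\eta_{n-1}(Q_nr)}\bigg)^2\,\bigg|\,\cF_{n-1}\bigg]^{1/2}
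\le\frac{c_n}{\sqrt K}\,\frac{\sup r}{\inf r}\,\osc(f).
\end{equation}
\end{proposition}

With $r\equiv1$, the left side is the one-step sampling error of \citep{li2026}, so $c_n$ plays the role of $\alpha_n$.
With $r=r_n$ and $f=P^y_{n,N}\varphi$, it is already the contribution of step $n$ to the endpoint error.

\subsection{Finite-particle accuracy}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:twist}--\ref{ass:var} in Appendix~\ref{app:main} hold; these are the conditions of \citep{li2026} with $\varepsilon=0$ also allowed.
Then every $c_n$ is finite, and for all $K\ge1$ and all bounded $\varphi$,
\begin{equation}\label{eq:main}
\|\eta_N(\varphi)-\pi(\varphi)\|_{L_2}
\le\frac{\osc(\varphi)}{\sqrt K}\sum_{n=0}^Nc_n\,R_{n,N}\,\varrho(P^y_{n,N}).
\end{equation}
For $\varepsilon>0$, the constants $\alpha_n$ of \citep{li2026}, recalled in Eq.~\eqref{eq:alpha}, satisfy $c_0=2\alpha_0$ and $c_n\le\alpha_n/\sqrt8$ for $n\ge1$.
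In particular, Eq.~\eqref{eq:source} holds.
\end{theorem}

The comparison of constants is needed for a full recovery of Eq.~\eqref{eq:source}.
Since $R_{N,N}=\varrho(P^y_{N,N})=1$, any bound $C\osc(\varphi)/\sqrt K$ could be put in that form by enlarging $\alpha_N$.
Theorem~\ref{thm:main} instead keeps the original local constants and is no worse in any term.

\begin{remark}[No variance inflation]
If $\varepsilon=0$ and $\delta_n(x)\ne0$, then $\omega_n(x,\cdot)$ is unbounded, so the constant $\alpha_n$ in Eq.~\eqref{eq:alpha} is infinite.
Our constant stays finite: Eq.~\eqref{eq:gauss} gives
$c_n\le b_n\rho^{-1/2}\exp\big(\tfrac12w_g^2s_n\sup|\nabla\log H_{n-1}|^2\big)$,
with $b_n$ as in Eq.~\eqref{eq:alpha}.
\end{remark}

\section{Discussion}

The proof uses three properties of selection: it is unbiased, its draws are conditionally independent, and it leaves weights that are determined by the past and have a small sum of squares.
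It therefore applies equally to multinomial resampling.
The Gaussian form of the kernels is used only to show that $c_n$ is finite.

\paragraph{Limitations and future work.}
Two restrictions of the original theorem remain.
First, systematic resampling, which the experiments in \citep{li2026} use, does not have independent draws and is not covered.
Second, the likelihood must be bounded away from zero, which excludes Gaussian observation models on $\RR^d$.
Treating them would call for moment bounds in place of the suprema in $c_n$ and $R_{n,N}$.

\begin{thebibliography}{9}

\bibitem[Li et~al.(2026)]{li2026}
M.~Li, Q.~Qu, and J.~S. Liu.
\BT{}: Twisting Schr\"odinger bridges for training-free conditional sampling.
arXiv:2610.18658, 2026.

\bibitem[Crisan and Doucet(2002)]{crisan2002}
D.~Crisan and A.~Doucet.
A survey of convergence results on particle filtering methods for practitioners.
\emph{IEEE Transactions on Signal Processing}, 50(3):736--746, 2002.

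\bibitem[Del~Moral(2004)]{delmoral2004}
P.~Del~Moral.
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}.
Springer, 2004.

\bibitem[Giraud and Del~Moral(2017)]{giraud2017}
F.~Giraud and P.~Del~Moral.
Nonasymptotic analysis of adaptive and annealed Feynman--Kac particle models.
\emph{Bernoulli}, 23(1):670--709, 2017.

\bibitem[Whiteley et~al.(2016)]{whiteley2016}
N.~Whiteley, A.~Lee, and K.~Heine.
On the role of interaction in sequential Monte Carlo algorithms.
\emph{Bernoulli}, 22(1):494--529, 2016.

\bibitem[Douc et~al.(2011)]{douc2011}
R.~Douc, A.~Garivier, E.~Moulines, and J.~Olsson.
Sequential Monte Carlo smoothing for general state space hidden Markov models.
\emph{Annals of Applied Probability}, 21(6):2109--2145, 2011.

\bibitem[Agapiou et~al.(2017)]{agapiou2017}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
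\emph{Statistical Science}, 32(3):405--431, 2017.

\bibitem[Del~Moral and Gerber(2026)]{delmoral2026}
P.~Del~Moral and M.~Gerber.
A perturbation theory for Feynman--Kac models and their particle interpretations.
arXiv:2610.21587, 2026.

\bibitem[Mbalawata and S\"arkk\"a(2016)]{mbalawata2016}
I.~S. Mbalawata and S.~S\"arkk\"a.
Moment conditions for convergence of particle filters with unbounded importance weights.
\emph{Signal Processing}, 118:133--138, 2016.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

Appendix~\ref{app:step} proves the one-step inequality.
Appendix~\ref{app:main} lists the assumptions and deduces the theorem.

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

\begin{proof}
Condition on $\cF_{n-1}$ throughout.
Whether or not resampling occurs, the weights $\bar W^k$ are then constants, the pairs $(\bar X^k,X_n^k)$ are independent, and for bounded $\psi$,
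\[
\sum_k(\bar W^k)^2\le\frac1{\rho_nK},\qquad
\sum_k\bar W^k\,\EE\psi(\bar X^k)=\eta_{n-1}(\psi).
\]
Under resampling, the last equality holds because $K^{-1}\sum_k\PP(U_k\in J_j)$ is the length of $J_j$.
Hence the unnormalized sum $S(\psi)=\sum_k\bar W^k\omega_n(\bar X^k,X_n^k)\psi(X_n^k)$ satisfies
\begin{equation}\label{eq:moments}
\bar S(\psi):=\EE S(\psi)=\eta_{n-1}(Q_n\psi),\qquad
\Var S(\psi)\le\frac{\sup v_n}{\rho_nK}\,\sup|\psi|^2.
\end{equation}

The two ratios in Eq.~\eqref{eq:step} are $T=S(rf)/S(r)$ and $\bar T=\bar S(rf)/\bar S(r)$.
Adding a constant to $f$ does not change $T-\bar T$, so assume $\sup|f|=\osc(f)/2$.
Then also $|T|\le\osc(f)/2$, since $T$ is a weighted average of values of $f$.
From $S(rf)=T\,S(r)$ we get
\[
\bar S(r)\,(T-\bar T)=\big[S(rf)-\bar S(rf)\big]-T\,\big[S(r)-\bar S(r)\big].
\]
By Eq.~\eqref{eq:moments}, each of the two terms on the right has $L_2$ norm at most
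\[
\frac{\osc(f)}2\,(\sup r)\sqrt{\frac{\sup v_n}{\rho_nK}}.
\]
Dividing by the constant $\bar S(r)\ge(\inf r)(\inf m_n)$ gives Eq.~\eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{assumption}[Twists]\label{ass:twist}
$H_N=L_y$, and each $H_n$ takes values in an interval $[\ell_n,u_n]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}[Guidance]\label{ass:grad}
Each $\nabla\log H_n$ exists and is continuous and bounded.
\end{assumption}

\begin{assumption}[Variances]\label{ass:var}
$s_n>0$ for $1\le n\le N$, and $\varepsilon\ge0$.
\end{assumption}

\paragraph{Relation to the original statement.}
With $\varepsilon>0$, these are Assumptions~1--4 of \citep{li2026}.
For $n\ge1$, let $\underline m_n=\ell_n/u_{n-1}$ and $\overline m_n=u_n/\ell_{n-1}$, and let $\bar\omega_n$ be any upper bound for $\omega_n$.
The constants in Eq.~\eqref{eq:source} are specified in \citep[Appendix~A.3, Step~4]{li2026} as
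\begin{equation}\label{eq:alpha}
\alpha_0=\frac12,\qquad
\alpha_n=b_n\sqrt{\frac{8\,\bar\omega_n}{\rho\,\underline m_n}},\qquad
b_n=\frac{\overline m_n}{\underline m_n}\ge1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the constants and then sum the one-step inequality.

\medskip\noindent\textbf{Step 1: bound the local constants.}
We have $c_0=1=2\alpha_0$, so let $n\ge1$.
The ratio $H_n(z)/H_{n-1}(x)$ lies in $[\underline m_n,\overline m_n]$, and by Eq.~\eqref{eq:Q} so does $m_n(x)$.
Completing the square gives
\begin{equation}\label{eq:gauss}
\frac{v_n(x)}{\overline m_n^2}\le\int\frac{M_n(x,z)^2}{q_n(x,z)}\,\dd z
=\bigg(\frac{(s_n+\varepsilon)^2}{s_n(s_n+2\varepsilon)}\bigg)^{d/2}
\exp\bigg(\frac{|\delta_n(x)|^2}{s_n+2\varepsilon}\bigg).
\end{equation}
Since $\delta_n$ is bounded, $c_n<\infty$.
Moreover, $v_n\le\bar\omega_n\overline m_n$, so
$c_n^2\le\bar\omega_n\overline m_n/(\rho\,\underline m_n^2)=\alpha_n^2/(8b_n)\le\alpha_n^2/8$.

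\medskip\noindent\textbf{Step 2: sum over time.}
For $-1\le n\le N$, set
\[
f_n=P^y_{n,N}\varphi,\qquad T_n=\frac{\eta_n(r_nf_n)}{\eta_n(r_n)}.
\]
Then $T_{-1}=\pi(\varphi)$, because $f_{-1}$ is the constant $\pi(\varphi)$.
Also $T_N=\eta_N(\varphi)$, because $r_N\equiv1$ and $f_N=\varphi$.
For $0\le n\le N$, Assumption~\ref{ass:twist} gives $\ell_N/u_n\le r_n\le u_N/\ell_n$, and Eqs.~\eqref{eq:backward} and~\eqref{eq:Q} give
\[
Q_nr_n=\frac{M_nh_n}{H_{n-1}}=r_{n-1},\qquad
Q_n(r_nf_n)=\frac{M_n(h_nf_n)}{H_{n-1}}=r_{n-1}f_{n-1}.
\]
So for $r=r_n$ and $f=f_n$, the two ratios in Proposition~\ref{prop:step} are $T_n$ and $T_{n-1}$.
Therefore
\[
\|T_n-T_{n-1}\|_{L_2}\le\frac{c_nR_{n,N}}{\sqrt K}\,\osc(f_n)
\le\frac{c_nR_{n,N}\,\varrho(P^y_{n,N})}{\sqrt K}\,\osc(\varphi).
\]
Summing over $0\le n\le N$ proves Eq.~\eqref{eq:main}.
Since $c_n\le2\alpha_n$ and $R_{n,N}\ge1$, Eq.~\eqref{eq:source} follows.
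\end{proof}

\end{document}
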